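\documentclass{IEEEtran}

\usepackage[nospace]{cite}
\usepackage{mathtools, amssymb, booktabs}
    \def\le{\leqslant}
    \def\ge{\geqslant}
    \def\EE{\mathbb E}
    \def\PP{\mathbb P}
    \def\FF{\mathbb F}
    \def\cX{\mathcal X}
    \def\cY{\mathcal Y}
    \def\cW{\mathcal W}
    \def\one{\mathbf 1}
    \def\Cr{C_{\mathrm{rand}}}

    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{proposition}[theorem]{Proposition}
    \newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Frequency Coding over Uncalibrated Sequencers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \boldmath
    A pool of DNA strands of length $\ell$ can store a message in the
    proportions of its $4^\ell$ possible strings.  Recent schemes store more
    than $4^\ell$ bits despite sequencing noise, but they assume that the
    noise law is known exactly.  We ask what can be stored if every message
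    must be decodable under every sequencer in a class, where the class is
    (a) all sequencers whose errors obey a given bound, or (b) all sequencers
    whose transition probabilities are within a factor $1 \pm \varepsilon$ of
    the nominal ones.

    We find the number of bits up to factors polynomial in $\ell$, when the
    number of reads is a fixed power, greater than one, of $4^\ell$.  Under
    (a), let $\alpha$ be the size of the largest ordinary code of length
    $\ell$ that corrects the allowed errors.  For every error model with
    $\alpha \ge 2$, a deterministic sender can store about $\alpha$ bits and
    no more.  The converse rests on a short sketch for the vertex sets of an
    arbitrary graph, such that sets with equal sketches are joined by a
    perfect matching.  If the sender tosses private coins and reads have
    length $O(\ell)$, the answer rises from $\alpha$ to the fractional
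    packing number, and a low-complexity scheme attains it.  Under (b), for a
    deterministic sender, fixed $0 < \varepsilon \le 1/2$, and symmetric
    substitutions of rate $0 < p < 3/4$, the answer is $(4(1-p))^\ell$.  Thus
    any fixed calibration error costs an exponential factor, and more reads
    do not recover it.
\end{abstract}

\section{Introduction}

    When a DNA pool holds many more strands than there are strings of length
    $\ell$, the strings repeat and the message has to be written in their
    proportions.  Put $\cX \coloneqq \{\mathsf A, \mathsf C, \mathsf G,
    \mathsf T\}^\ell$ and $K \coloneqq 4^\ell$.  The sender prepares a
    probability vector $F$ on $\cX$, which we call a \emph{pool}.  A
    \emph{sequencer} is a stochastic matrix $W(y|x)$ from $\cX$ to a finite
    set $\cY$ of reads.  The receiver sees $N$ independent samples of $WF$.
    In the \emph{short-strand regime}, $\ell \to \infty$ and $\ell / \log_4
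    N$ is a constant in $(0, 1)$, so $R \coloneqq N / K$ is exponentially
    large.

    Without noise, a pool holds $(1 + o(1)) K \log_4 R$ bits.  This was
    conjectured in \cite{ShH22}, and proved in \cite{GSW25} for part of the
    regime and in \cite{TWG25} for all of it.  With noise, Gerzon, Shomorony,
    and Weinberger \cite{GSW26} gave an achievability bound, for part of the
    regime, whose loss is a log-determinant of $W$.  Su, Wang, and Guruswami
    \cite{SWG26} studied $W = V^{\otimes\ell}$, where $V$ keeps a letter with
    probability $1 - p$ and turns it into each other letter with probability
    $p/3$.  For $N$ a large enough power of $K$, they stored $\Theta(K \ell)$
    bits at low complexity by undoing $W$ in the Fourier domain.  Tamir,
    Weinberger, and Guill\'en i F\`abregas \cite{TWG26} analyzed concatenated
    codes for symmetric channels of positive zero-undetected-error capacity,
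    a family that excludes $V$.

    All three works on noise fix one channel, whereas real sequencers make
    systematic errors that depend on the string being read \cite{LvB24}.  The
    difference matters here.  A count of size $R$ fluctuates by $\sqrt R$
    because of sampling, but it can move by $\varepsilon R$ if $W$ is off by
    a relative error $\varepsilon$.  So we ask how many bits survive when the
    sequencer is only known to belong to a class $\cW$.  Denote this number
    by $C(\cW)$, or by $\Cr(\cW)$ if the sender may toss private coins.
    Section~\ref{sec:model} has the formal definitions.

    Suppose first that only a bound on the errors is known.  An \emph{error
    model} assigns to each $x \in \cX$ a nonempty set $B(x) \subseteq \cY$ of
    possible reads, for instance all results of at most $p\ell$
    substitutions, insertions, and deletions.  Let $\cW_B$ consist of all $W$
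    such that $W(\cdot|x)$ is supported on $B(x)$ for every $x$.  Following
    Shannon \cite{Sha56}, let $\alpha$ be the largest number of strings whose
    sets $B(x)$ are pairwise disjoint, and let
    \begin{equation}
        \alpha^* \coloneqq \max_{\phi \ge 0} \Bigl\{ \sum_x \phi(x) :
        \sum_{x : y \in B(x)} \phi(x) \le 1 \ \ \forall y \Bigr\}  \label{lp}
    \end{equation}
    be the fractional packing number.

    Frequency coding on the $\alpha$ words of an inner code stores about
    $\alpha$ bits.  A covering argument shows that no scheme stores much more
    than $\alpha^*$ bits.  These two bounds are far apart: for $p\ell$
    substitutions, $\alpha^*$ is the Hamming bound, and $\alpha$ is
    exponentially smaller.  Our first theorem closes the gap.

    \begin{theorem}[main theorem, bounded errors]         \label{thm:bounded}
        For every error model and all $\ell, N \ge 1$,
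        \begin{align*}
            C(\cW_B) & \ge (\alpha - 1) \log_4 \frac{N}{50 \alpha \ell}, \\
            C(\cW_B) & \le (\alpha - 1) \log_4 N + O(\alpha \ell^6),
        \end{align*}
        where the hidden constant is absolute.  In the short-strand regime
        with $\alpha \ge 2$, this gives $\Omega(\alpha \ell) \le C(\cW_B) \le
        O(\alpha \ell^6)$.
    \end{theorem}

    Hence no joint design of the $K$ frequencies beats the best inner code by
    more than a polynomial in $\ell$.  Private coins remove this barrier,
    even though the sequencer sees every strand that it corrupts.

    \begin{theorem}[main theorem, randomized sender]       \label{thm:random}
        Fix $c \ge 1$, and consider the short-strand regime and any error
        model with $|\cY| \le K^c$.  If $\alpha = 1$, then $\Cr(\cW_B) = 0$.
        If $\alpha \ge 2$, then
        \[
            \Omega(\alpha^* / \ell^{14}) \le \Cr(\cW_B)
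            \le O(\alpha^* \ell^2),
        \]
        and a low-complexity scheme attains the lower bound with error
        probability $O(1/\ell)$.
    \end{theorem}

    Next suppose that the sequencer is known almost exactly.  Let
    $\cW_{W,\varepsilon}$ consist of all sequencers $W'$ with $|W' - W| \le
    \varepsilon W$ entry-wise.  One might expect to lose the factor $\log R$
    and keep a few bits per string.  In fact, the number of useful strings
    drops to
    \begin{equation}
        \Lambda(W) \coloneqq \max_F \sum_x \max_y
        \frac{F(x) W(y|x)}{(WF)(y)}.                           \label{Lambda}
    \end{equation}

    \begin{theorem}[main theorem, miscalibration]           \label{thm:calib}
        Fix $c \ge 1$.  Let all entries of $W$ be at least $K^{-c}$, and let
        $1/K \le \varepsilon \le 1/2$.  For every $N$,
        \[
            C(\cW_{W,\varepsilon}) \le O(\ell^3 \Lambda(W) / \varepsilon^2).
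        \]
        If $\ell$ is large and a maximizer $F$ of \eqref{Lambda} satisfies $N
        \min_y (WF)(y) \ge \ell^2$, then
        \[ C(\cW_{W,\varepsilon}) \ge \lfloor \Lambda(W) / 96 \rfloor. \]
        For $W = V^{\otimes\ell}$ with fixed $0 < p < 3/4$, we have
        $\Lambda(W) = (4(1-p))^\ell$, and both bounds apply throughout the
        short-strand regime.
    \end{theorem}

    Table~\ref{table} specializes the theorems to substitutions.  Two
    consequences stand out.  First, a deterministic sender can store
    $\Omega(4^\ell)$ bits only if $\varepsilon = O(\ell^{3/2}
    (1-p)^{\ell/2})$.  The scaling found in \cite{GSW26,SWG26} therefore
    needs exponentially precise calibration.  Second, for $3/8 < p < 1/2$,
    the Plotkin bound gives $\alpha = O(1)$.  Against $p\ell$ substitutions,
    a deterministic sender then stores only polynomially many bits, while a
    randomized one stores exponentially many.

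\begin{table}
    \caption{Bits per pool under substitutions, up to factors polynomial in
        $\ell$.  Here $h_4$ is the quaternary entropy function and $A_4(\ell,
        d)$ is the largest size of a code of distance $d$.  The last column
        is the base-$4$ exponent at $p = 0.05$.}                \label{table}
    \centering
    \begin{tabular}{lll}
        \toprule
        Setting & Bits & Exponent \\
        \midrule
        $V^{\otimes\ell}$ known, large $N$ \cite{SWG26} & $4^\ell$ & $1$ \\
        $V^{\otimes\ell}$ known within $1 \pm \varepsilon$
            & $(4(1-p))^\ell$ & $0.963$ \\
        $\le p\ell$ errors, coins, $p < 1/2$
            & $4^{(1 - h_4(p))\ell}$ & $0.817$ \\
        $\le p\ell$ errors, $p < 1/2$
            & $A_4(\ell, 2 \lfloor p\ell \rfloor + 1)$ & $0.686$--$0.812$ \\
        \bottomrule
    \end{tabular}
\end{table}

    In the short-strand regime, the theorems determine exponents and not
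    leading constants.  Also, Theorem~\ref{thm:bounded} reduces the pool
    problem to the classical problem of finding $\alpha$, which it does not
    solve.  The range in the last row of the table comes from the
    Gilbert--Varshamov and Elias bounds \cite{vLi99}.

    The closest predecessor of Theorem~\ref{thm:bounded} is due to Terpai
    \cite{Ter18}.  He showed that, for a \emph{fixed} confusability graph,
    the largest family of pairwise non-confusable multisets of size $M$ has
    $M^{\alpha-1+o(1)}$ members as $M \to \infty$.  In our setting, $M$ is
    only polynomial in the size of the graph, and the whole difficulty is the
    dependence on the graph.  Codes for sets and multisets under worst-case
    errors are also studied in \cite{KoT18,LSW20}.  Theorem~\ref{thm:random}
    is an analogue, for unordered pools, of Ahlswede's dichotomy for
    arbitrarily varying channels \cite{Ahl78}.  The sum in \eqref{Lambda} is
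    a total sensitivity in the sense of Langberg and Schulman \cite{LaS10}.
    Other borrowed ideas are credited where they are used.

    Section~\ref{sec:model} sets up the model, and Section~\ref{sec:inner}
    reviews the inner-code scheme.  Sections \ref{sec:bounded},
    \ref{sec:random}, and \ref{sec:calib} prove Theorems \ref{thm:bounded},
    \ref{thm:random}, and \ref{thm:calib}, respectively.

\section{Background}                                        \label{sec:model}

\subsection{Mathematical Model}

    As in \cite{SWG26}, the frequencies may be arbitrary real numbers and
    strands are sampled with replacement.  A \emph{code} assigns a pool $F_i$
    to each message $i$ and has a decoder that maps $N$ reads to a message.
    The code is \emph{reliable for} $\cW$ if, for every message $i$ and every
    $W \in \cW$, the decoder returns $i$ with probability at least $2/3$ when
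    given $N$ independent samples of $W F_i$.  The decoder is not told $W$.
    We let $C(\cW)$ be the base-$2$ logarithm of the largest number of
    messages in a reliable code.  This is the compound channel with the
    maximal error criterion.  All our schemes have error probability $o(1)$
    as $\ell \to \infty$.

    For $\Cr(\cW)$, each $F_i$ may be random, and the success probability is
    averaged over this randomness.  The sequencer may still depend on the
    code and on the message, but not on the sender's coins.  The receiver
    does not see the coins either.

    A scheme has \emph{low complexity} if encoding and decoding take time
    polynomial in $N$ and $K$, given lookup tables of size polynomial in $K$.
    We write $\one_S$ for the indicator vector of a set $S$, and $\one_x$ for
    the point mass at $x$.

\subsection{Two Standard Tools}

    The first tool is Bernstein's inequality.  If $Z$ is a sum of independent
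    centered variables, each bounded by $b$ in absolute value, and the
    variance of $Z$ is at most $v$, then
    \begin{equation}
        \PP\{|Z| \ge t\} \le
        2 \exp\Bigl( \frac{-t^2}{2v + 2bt/3} \Bigr).             \label{bern}
    \end{equation}

    The second is the squared Hellinger distance $H^2(P, Q) \coloneqq \sum_x
    (\sqrt{P(x)} - \sqrt{Q(x)})^2$ between nonnegative vectors.  It satisfies
    $H^2(\sum P_i, \sum Q_i) \le \sum H^2(P_i, Q_i)$.  For probability
    vectors, it controls the total variation distance of $N$ samples:
    \begin{equation}
        \operatorname{TV}(P^{\otimes N}, Q^{\otimes N})
        \le \sqrt{N H^2(P, Q)}.                                  \label{hell}
    \end{equation}

\section{The Inner-Code Scheme}                             \label{sec:inner}

    This section proves the lower bound of Theorem~\ref{thm:bounded}.  It
    applies the quantization idea of \cite{TWG25,SWG26} to an inner code.

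\subsection{Sender Side}

    Take $\alpha$ strings whose sets $B(x)$ are disjoint, and put $n
    \coloneqq \lfloor \sqrt{N / (50 \alpha \ell)} \rfloor$.  If $n = 0$,
    there is nothing to prove.  Otherwise, give each of the first $\alpha -
    1$ strings a frequency $j / (\alpha n)$ with $j \in \{0, \dotsc, n\}$,
    and give the last string what is left.  This encodes $(\alpha - 1)
    \log_2(n + 1)$ bits, which is at least the claimed amount.

\subsection{Receiver Side}

    Each read identifies the string it came from, whatever $W \in \cW_B$ is.
    The receiver rounds each empirical frequency to a multiple of $1 /
    (\alpha n)$.  By \eqref{bern} with $b = 1$, $v = N/\alpha$, and $t = N /
    (2 \alpha n)$, one rounding fails with probability at most $2 \exp(-N /
    (12 \alpha n^2)) \le 2 K^{-3}$.  The error probability is thus at most $2
    K^{-2}$.

    This scheme leaves $K - \alpha$ strings unused.  Using them could
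    plausibly help, because two pools can be distinguishable even when every
    string of one is confusable with many strings of the other.  The next
    section shows that the gain is small.

\section{Frequency Coding with Bounded Errors}            \label{sec:bounded}

    This section proves the upper bound of Theorem~\ref{thm:bounded}.  Let
    $G$ be the graph on $\cX$ in which distinct $x$ and $x'$ are adjacent if
    $B(x) \cap B(x') \ne \emptyset$.  For $S \subseteq \cX$, let $\alpha(S)$
    be the size of a largest independent subset of $S$, so that $\alpha(\cX)
    = \alpha$.  Let $\Gamma(S)$ consist of $S$ and all its neighbors.

    Call two nonnegative vectors on $\cX$ \emph{matchable} if they are the
    marginals of a nonnegative matrix $\pi(x, x')$ that is supported on equal
    or adjacent pairs.  Nonnegative combinations of matchable pairs are
    matchable.

    Matchable pools $F$ and $F'$ cannot be told apart.  Indeed, fix a read
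    $y(x, x') \in B(x) \cap B(x')$ for each pair in the support of $\pi$.
    Let $W_1$, on input $x$, draw $x'$ from $\pi$ conditioned on $x$ and
    output $y(x, x')$.  Let $W_2$ do the same starting from $x'$.  (On inputs
    of frequency zero, they output any allowed read.)  Then
    \begin{equation}
        W_1, W_2 \in \cW_B \quad\text{and}\quad W_1 F = W_2 F'.  \label{same}
    \end{equation}
    Our plan is to give every pool a short signature such that pools with
    equal signatures are nearly matchable.  We begin with sets.

\subsection{Sequencer Side---Sketching a Set}

    \begin{lemma}                                          \label{lem:sketch}
        Every $S \subseteq \cX$ can be given a sketch of $O(\alpha(S)
        \ell^5)$ bits such that $\one_S$ and $\one_{S'}$ are matchable
        whenever $S$ and $S'$ have the same sketch.
    \end{lemma}

    We cut most of $S$ into expanding parts and record a small sample of each
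    part.  Cutting until every part expands is a familiar method
    \cite{KVV04}.  The point here is to cut along the neighborhood of a
    \emph{maximum independent set}, which keeps the sum of the independence
    numbers from growing.

    \begin{IEEEproof}
        Let $S$ be nonempty, and put
        \[
            n \coloneqq |S|, \quad k \coloneqq \alpha(S), \quad
            d \coloneqq n/k, \quad \gamma \coloneqq 1 / (16 \ell).
        \]
        Call a nonempty $U \subseteq S$ \emph{robust} if
        \begin{equation}
            |\Gamma(D) \cap U| \ge |A| + \gamma (|A| + d |D|)  \label{robust}
        \end{equation}
        for every nonempty $A \subseteq U$ with $|A| \le 2|U|/3$ and every
        maximum independent subset $D$ of $A$.

        \emph{Step 1: Cutting.}  Start with the single part $S$.  Suppose
        that a part $U$ is not robust, as witnessed by $A$ and $D$.  Since
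        $D$ is maximum, $A \subseteq \Gamma(D)$.  Replace $U$ by the parts
        $A$ and $U \setminus \Gamma(D)$, omitting the latter if it is empty,
        and set aside the rest of $U$.  Both new parts are smaller than $U$,
        so the process ends with all parts robust.

        No edge joins $D$ to $U \setminus \Gamma(D)$.  Hence
        \begin{equation}
            \alpha(A) + \alpha(U \setminus \Gamma(D)) \le \alpha(U),
                                                                \label{super}
        \end{equation}
        and so there are never more than $k$ parts.  Put $\mu(U) \coloneqq
        |U| + d \alpha(U)$.  Because \eqref{robust} fails, the cut sets aside
        fewer than $\gamma \mu(A)$ strings.  By \eqref{super}, $\mu(A) +
        \mu(U \setminus \Gamma(D)) \le \mu(U)$.  Together with $|A| \le
        2|U|/3$, this shows that the cut lowers the potential
        \[ \sum_{\text{parts } U} \mu(U) \log_{3/2} |U| \]
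        by at least $\mu(A)$.  The potential is nonnegative and starts at $2n
        \log_{3/2} n \le 8 n \ell$.  So at most $8 n \ell \gamma = n/2$
        strings are set aside in total.

        \emph{Step 2: Sampling.}  From each final part $U$, draw
        \[ s \coloneqq \lceil 54 |U| \ln K / (\gamma^2 d) \rceil \]
        independent uniform samples.  For a nonempty $D \subseteq \cX$, put
        $g(D) \coloneqq |\Gamma(D) \cap U|$, and let $\hat g(D)$ be $|U|/s$
        times the number of samples in $\Gamma(D)$.  We claim that some
        choice of the samples satisfies
        \begin{equation}
            |\hat g(D) - g(D)| \le \frac\gamma3 (g(D) + d|D|)  \label{sample}
        \end{equation}
        for all nonempty $D \subseteq \cX$, including those not contained in
        $S$.  Apply \eqref{bern} with $b = |U|/s$ and $v = b g(D)$.  A given
        $D$ violates \eqref{sample} with probability at most
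        \[
            2 \exp\Bigl( \frac{-\gamma^2 (g(D) + d|D|)}{27 b} \Bigr)
            \le 2 K^{-2|D|}.
        \]
        The sum over $D$ is at most $2 / (K - 1) < 1$, which proves the
        claim.

        Record $n$, $k$, and, for each part, its size and its samples.  There
        are at most $k + 54 k \ln K / \gamma^2 = O(k \ell^3)$ samples
        altogether, so the record has $O(k \ell^4)$ bits.  Then repeat Steps
        1 and 2 on the strings that were set aside, with their own $n$, $k$,
        and $d$.  Nothing is left after $2\ell + 1$ rounds.  The sketch is
        the list of all records, and it has $O(\alpha(S) \ell^5)$ bits.

        \emph{Step 3: Matching.}  If $S$ and $S'$ have the same sketch, then
        their parts come in pairs $U$, $U'$ with the same $d$, the same size
        $m$, and the same samples.  It suffices to find a bijection from $U$
        to $U'$ along equal or adjacent pairs.  If $m = 1$, the samples force
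        $U = U'$.

        Let $m \ge 2$ and suppose that there is no such bijection.  By Hall's
        theorem, there are nonempty $A \subseteq U$ and $A' \subseteq U'$
        with $A' \cap \Gamma(A) = \emptyset$ and $|A| + |A'| = m + 1$.  By
        symmetry, assume that $|A| \le \lfloor (m+1)/2 \rfloor \le 2m/3$.
        Let $D$ be a maximum independent subset of $A$, and put $z \coloneqq
        d|D|$ and $g'(D) \coloneqq |\Gamma(D) \cap U'|$.  The estimate $\hat
        g(D)$ is common to $U$ and $U'$.  So \eqref{sample} for both parts,
        followed by \eqref{robust}, gives
        \begin{align*}
            (1 + \gamma/3) (g'(D) + z)
            & \ge \hat g(D) + z \\
            & \ge (1 - \gamma/3) (g(D) + z) \\
            & \ge (1 - \gamma/3) (1 + \gamma) (|A| + z).
        \end{align*}
        As $(1 - \gamma/3)(1 + \gamma) \ge 1 + \gamma/3$, we get $g'(D) \ge
        |A|$.  But $A'$ avoids $\Gamma(D)$, so $|A'| \le m - |A|$, a
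        contradiction.
    \end{IEEEproof}

\subsection{Sequencer Side---From Sets to Pools}

    Binary expansion writes an integer vector as $\sum_j 2^j \one_{S_j}$.
    Sketching every $S_j$ would multiply the cost by the number of digits.
    We avoid this by letting a few heavy strings absorb the low digits.

    A \emph{star with center} $v$ is a nonnegative vector that is supported
    on $\Gamma(\{v\})$ and has at least half of its mass at $v$.  Two stars
    with the same center and the same mass are matchable: match the
    off-center mass of each to the center of the other, and match what
    remains at $v$ to itself.  Stars play the role that heavy vertices play
    in \cite{Ter18}.

    \begin{lemma}                                           \label{lem:stars}
        Let $E$ be a nonnegative integer vector on $\cX$ of total mass $M \ge
        1$.  Then
        \[ E = \sum_{v \in I} E_v + \sum_{j \ge 0} 2^j \one_{S_j}, \]
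        where $I$ is a nonempty independent set, each $E_v$ is a star with
        center $v$ and integer mass $w_v \ge 1$, and
        \begin{enumerate}
            \item[(i)] $\sum_j \alpha(S_j) \le 16 \ell \alpha$;
            \item[(ii)] if $S_j \ne \emptyset$, then $w_v / (4K) \le 2^j \le
                K^\ell w_v$ for some $v \in I$;
            \item[(iii)] $\max_v w_v \ge M / K^{\ell+1}$.
        \end{enumerate}
    \end{lemma}

    \begin{IEEEproof}
        Among the independent subsets of the support of $E$, let $I$ maximize
        $\sum_{v \in I} E(v)^{1/\ell}$.  Every other $x$ in the support has a
        neighbor in $I$.  Let $h(x)$ be such a neighbor with the largest
        value of $E$.  Exchanging all neighbors of $x$ in $I$ for $x$ cannot
        improve $I$, so
        \begin{equation}
            E(x) \le K^\ell E(h(x)).                             \label{swap}
        \end{equation}

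        Put $x$ in $S_j$ if $2^j$ appears in the binary expansion of $E(x)$
        and $2^j \ge E(h(x)) / (2K)$.  The remaining digits of $E(x)$ add up
        to less than $E(h(x)) / K$; let their sum be $E_{h(x)}(x)$.  Finally,
        put $E_v(v) \coloneqq E(v)$ for $v \in I$.  Then $E(v) \le w_v \le 2
        E(v)$, so $E_v$ is a star.  Claims (ii) and (iii) follow from this
        and \eqref{swap}.

        For (i), put $I_j \coloneqq \{v \in I : E(v) \le 2K \cdot 2^j\}$.
        Every neighbor of $S_j$ in $I$ belongs to $I_j$.  We may therefore
        exchange $I_j$ for a maximum independent subset of $S_j$, and this
        cannot improve $I$.  Since $E(x) \ge 2^j$ on $S_j$, we obtain
        \[ \alpha(S_j) \le \sum_{v \in I_j} (E(v) / 2^j)^{1/\ell}. \]
        Now sum over $j$.  Each $v$ contributes a geometric series whose
        first term is at most $(2K)^{1/\ell} \le 8$ and whose ratio is
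        $2^{-1/\ell} \le 1 - 1/(2\ell)$.  So each $v$ contributes at most $16
        \ell$.
    \end{IEEEproof}

\subsection{Counting the Messages}

    Put $M \coloneqq 100 K^2 N$.  Given a pool $F$, round $MF$ to a
    nonnegative integer vector $E$ of mass $M$, changing each entry by at
    most $1$.  The laws of $N$ samples from $F$ and from $E/M$ differ by at
    most $NK/M \le 0.01$ in total variation.  Apply Lemma~\ref{lem:stars} to
    $E$, and let $v^*$ maximize $w_v$.  The \emph{signature} of $F$ consists
    of
    \begin{itemize}
        \item the set $I$ and the string $v^*$;
        \item the integers $\lfloor \sqrt{w_v} \rfloor$ for $v \in I
            \setminus \{v^*\}$;
        \item the index $j$ and the sketch of each nonempty $S_j$.
    \end{itemize}

    The first item takes $O(\alpha \ell)$ bits.  The second has at most
    $M^{(\alpha-1)/2}$ values.  Once these two are known, (ii) and (iii)
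    leave $O(\alpha \ell^2)$ candidates for $j$, so each index takes
    $O(\ell)$ bits.  By (i) and Lemma~\ref{lem:sketch}, the third item then
    takes $O(\alpha \ell^6)$ bits.  Hence the base-$2$ logarithm of the
    number of signatures is at most
    \[ (\alpha - 1) \log_4 N + O(\alpha \ell^6). \]

    It remains to show that the pools $F$ and $F'$ of two different messages
    in a reliable code have different signatures.  Suppose not, and use
    primes for the objects built from $F'$.  Equal sketches imply $|S_j| =
    |S'_j|$, and so $\sum_v w_v = \sum_v w'_v$.  For $v \ne v^*$, we have
    $|\sqrt{w_v} - \sqrt{w'_v}| \le 1$.  It follows that
    \begin{align*}
        |w_{v^*} - w'_{v^*}|
        & \le \sum_{v \ne v^*} \bigl( \sqrt{w_v} + \sqrt{w'_v} \bigr) \\
        & \le (\alpha - 1) \bigl( \sqrt{w_{v^*}} + \sqrt{w'_{v^*}} \bigr),
    \end{align*}
    that is, $|\sqrt{w_{v^*}} - \sqrt{w'_{v^*}}| \le \alpha - 1$.  Rescale
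    the stars of $E$ to form
    \[
        \tilde E \coloneqq \sum_{v \in I} \frac{w'_v}{w_v} E_v
        + \sum_j 2^j \one_{S_j}.
    \]
    This vector is matchable with $E'$, term by term.  Moreover,
    \[
        H^2(E, \tilde E)
        \le \sum_{v \in I} \bigl( \sqrt{w_v} - \sqrt{w'_v} \bigr)^2
        \le \alpha^2 \le K^2.
    \]
    By \eqref{hell}, the laws of $N$ samples from $E/M$ and from $\tilde E /
    M$ differ by at most $\sqrt{N K^2 / M} = 0.1$.

    Take $W_1$ and $W_2$ as in \eqref{same} for the pools $\tilde E / M$ and
    $E' / M$.  The laws of $N$ reads from $W_1 F$ and from $W_2 F'$ then
    differ by at most $0.01 + 0.1 + 0.01$.  A reliable decoder needs them to
    differ by at least $1/3$.  This contradiction proves
    Theorem~\ref{thm:bounded}.

    \begin{remark}
        Lemmas \ref{lem:sketch} and \ref{lem:stars} hold for every graph on
        at most $4^\ell$ vertices.  If the signature records $w_v$ in place
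        of $\lfloor \sqrt{w_v} \rfloor$, then integer vectors with equal
        signatures are exactly matchable.  So the multisets of size $M$ split
        into at most $M^{\alpha-1} 2^{O(\alpha \ell^6)}$ classes of pairwise
        matchable ones.  This makes the theorem of \cite{Ter18} uniform in
        the graph.  It also shows that the barrier is not caused by sampling:
        if each of $M$ strands is read exactly once, a zero-error code holds
        at most $(\alpha - 1) \log_2 M + O(\alpha \ell^6)$ bits.
    \end{remark}

\section{Frequency Coding with a Randomized Sender}        \label{sec:random}

    This section proves Theorem~\ref{thm:random}.  The sender uses a short
    random key to decide which strings carry the message, and then conveys
    the key through one frequency.  Short keys and the separation of control
    information from payload go back to \cite{Ahl78,Lan04,GuS16}.  The new
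    obstacle is that unordered reads do not say which part of the pool they
    came from, so the sequencer can turn control strands into forged
    payloads.

    Assume that $\alpha \ge 2$ and that $\ell$ is large.  Fix strings $a$ and
    $b$ with $B(a) \cap B(b) = \emptyset$.  Let $q$ be the power of two in
    $[\ell^{14}, 2\ell^{14})$, and put
    \[
        n \coloneqq \lfloor \alpha^* / (2q) \rfloor, \qquad
        \xi \coloneqq \ell^{-12}.
    \]
    We will store $\Omega(n)$ bits.  If $n$ is below a suitable constant,
    the scheme of Section~\ref{sec:inner} already stores enough, so assume
    that $n$ is large.

\subsection{Sender Side}

    The code has three public ingredients.

    The first is a \emph{table} with $2n$ rows, labeled by $\{1, \dotsc, n\}
    \times \{0, 1\}$, and $q$ columns, labeled by $\FF_q$.  Each cell $i$
    holds a string $x_i$.  We say that a read $y$ \emph{votes for} $i$ if $y
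    \in B(x_i)$.  We require that every $y \in \cY$ vote for at most $L
    \coloneqq \log_2(6|\cY|) = O(\ell)$ cells.  To get such a table, fill the
    cells independently from $\phi / \alpha^*$, where $\phi$ is optimal in
    \eqref{lp}.  The number $Z$ of votes cast by a fixed $y$ satisfies $\EE
    2^Z \le (1 + 1/\alpha^*)^{2nq} \le e$.  By Markov's inequality and the
    union bound, the table fails with probability at most $e/6 < 1/2$.

    The second is a set of \emph{keys}.  Assign to the rows $r$ distinct
    polynomials $g_r$ over $\FF_q$ with degree at most $\ell$ and constant
    term zero; there are $q^\ell \ge 2n$ to choose from.  Fix $\Sigma \subset
    \FF_q$ of size $\ell^3$.  A key is a pair $k = (s, t) \in \Sigma \times
    \FF_q$, and it \emph{selects} the cell in column $g_r(s) + t$ of each row
    $r$.  Each cell is selected by exactly $\ell^3$ keys.  Two distinct cells
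    are both selected by at most $\ell$ keys, because $g_r - g_{r'}$ is
    nonconstant for $r \ne r'$.  For a uniform key and $i \ne i'$, this reads
    \begin{equation}
        \PP\{i \text{ selected}\} = \frac1q, \qquad
        \PP\{i, i' \text{ selected}\} \le \frac1{q\ell^2}.     \label{select}
    \end{equation}
    Let $Y_k$ be the set of reads that vote for some cell selected by $k$.
    Every read lies in at most $L \ell^3$ of the sets $Y_k$.

    The third is a list of \emph{tags} for each key.  The sequencer acts
    linearly on frequencies, so the tags must resist affine tampering.  They
    are a real-valued relative of algebraic manipulation detection codes
    \cite{CDF08}.

    \begin{lemma}                                            \label{lem:tags}
        For large $\ell$, each key $k$ can be given a list $T_k$ of $\ell^6$
        numbers in $[1/4, 1/2]$ with the following property.  For all $k' \ne
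        k$, $\sigma \in [1/8, 1]$, and $\tau \in [0, 1]$, at most $\ell$
        entries $f$ of $T_k$ put $\sigma f + \tau$ within $3\xi$ of an entry
        of $T_{k'}$.
    \end{lemma}

    \begin{IEEEproof}
        Draw all entries independently and uniformly from the multiples of
        $\xi$ in $[1/4, 1/2]$, of which there are at least $1 / (5\xi)$.
        Rounding $\sigma$ and $\tau$ up to multiples of $\xi$ moves $\sigma f
        + \tau$ by at most $2\xi$.  So it suffices to treat such multiples,
        with $5\xi$ in place of $3\xi$.

        Fix $k$, $k'$, $\sigma$, $\tau$, and $T_{k'}$.  One entry of $T_{k'}$
        is within $5\xi$ of $\sigma f + \tau$ for at most $81$ possible
        values of $f$.  Hence each entry of $T_k$ is a hit with probability
        at most $405 \xi \ell^6 = 405 \ell^{-6}$.  The probability of $\ell$
        or more hits is at most $405^\ell / \ell!$.  There are only
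        polynomially many (in $\ell$) choices of $(k, k', \sigma, \tau)$, so
        the union bound is $o(1)$.
    \end{IEEEproof}

    The sender first encodes the message into $(m_1, \dotsc, m_n) \in \{0,
    1\}^n$.  For this it uses an outer code of constant rate that corrects a
    constant fraction of worst-case errors in polynomial time \cite{Spi96}.
    It then draws a uniform key $k$ and a uniform entry $f$ of $T_k$.  Call
    the $n$ selected cells in the rows $(j, m_j)$ \emph{active}, and the
    other $n$ selected cells \emph{idle}.  The pool is
    \[
        F \coloneqq f \one_a + \Bigl( \frac78 - f \Bigr) \one_b + \frac18 P,
        \qquad P \coloneqq \frac1n \sum_{i \text{ active}} \one_{x_i}.
    \]

\subsection{Receiver Side}

    Let $\hat Q$ be the empirical distribution of the reads.  The idea is
    that the true key lets the receiver delete all payload reads, after which
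    $f$ can be measured very accurately.  The receiver \emph{accepts} a key
    $k'$ if
    \begin{itemize}
        \item $\hat Q(Y_{k'}) \ge 1/9$, and
        \item $\hat Q(B(a) \setminus Y_{k'})$ is within $2\xi$ of an entry of
            $T_{k'}$.
    \end{itemize}
    It gives up unless exactly one key is accepted.  For each $j$, it then
    compares the two cells that this key selects in the rows $(j, 0)$ and
    $(j, 1)$, and guesses $m_j$ according to which has more votes.  Finally,
    it decodes the outer code.  There are $O(\ell^{17})$ keys and at most $K$
    cells, so the scheme has low complexity.

\subsection{Error Probability Analysis}

    Fix the message and $W \in \cW_B$, and put $Q \coloneqq WF$.  We bound
    four bad events.

    The first is that $\hat Q$ and $Q$ differ by more than $\xi$ on one of
    the sets $Y_{k'}$ or $B(a) \setminus Y_{k'}$.  By \eqref{bern}, its
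    probability is $O(\ell^{17}) \exp(-\Omega(N \xi^2))$.  This is
    $O(1/\ell)$ because $N \ge 4^\ell$.  In the next two paragraphs, we bound
    events that occur without this one.

    The second is that the true key is rejected.  All reads of $P$ lie in
    $Y_k$, and no read of $b$ lies in $B(a)$.  So $Q(Y_k) \ge 1/8$ and
    \[ Q(B(a) \setminus Y_k) = f \cdot (1 - W(Y_k | a)). \]
    Thus $k$ is accepted unless $W(Y_k | a) > \xi$.  By \eqref{select}, the
    average of $W(Y_k | a)$ over $k$ is at most $L/q$.  Markov's inequality
    bounds the probability of rejection by $L / (q\xi) = O(1/\ell)$.

    The third is that a wrong key is accepted.  Condition on $k$, which fixes
    $P$.  The vector $\bar Q \coloneqq W(\one_a + \one_b + P)$ has mass $3$,
    dominates $Q$, and does not depend on $f$.  An accepted key $k'$ must
    have $\bar Q(Y_{k'}) \ge 1/10$, and at most $30 L \ell^3$ keys do.  For
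    each such $k' \ne k$,
    \[ Q(B(a) \setminus Y_{k'}) = \sigma f + \tau, \]
    where $\sigma \coloneqq 1 - W(Y_{k'} | a)$ and $\tau \coloneqq (WP)(B(a)
    \setminus Y_{k'}) / 8$ do not depend on $f$.  Acceptance requires $\sigma
    f + \tau$ to be within $3\xi$ of an entry of $T_{k'}$.  This is
    impossible if $\sigma < 1/8$, since then $\sigma f + \tau \le 3/16$.
    Otherwise, Lemma~\ref{lem:tags} bounds its probability by $\ell^{-5}$.
    The total is at most $30 L \ell^{-2} = O(1/\ell)$.

    The fourth is that the guesses made with the true key defeat the outer
    code.  Note that $\sum_i W(B(x_i) | x) \le L$ for every string $x$.
    Separate the reads of $a$ and $b$ from those of $P$, and use
    \eqref{select}.  The expected number of votes for idle cells is at most
    \[
        N \Bigl( \frac{2L}{q}
        + \frac1{8n} \cdot 2nq \cdot \frac{L}{q\ell^2} \Bigr) = O(N/\ell).
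    \]
    So the expected number of idle cells with at least $N / (16n)$ votes is
    $O(n/\ell)$.  Given $k$ and $f$, the vote count of an active cell is
    binomial with mean at least $N / (8n) \ge q/4$.  It is therefore at most
    $N / (16n)$ with probability $\exp(-\Omega(q))$.  In expectation, then,
    $O(n/\ell)$ guesses are wrong.  By Markov's inequality, the outer code
    fails with probability $O(1/\ell)$.

    The four bounds add up to $O(1/\ell)$, which proves the lower bound of
    Theorem~\ref{thm:random}.

\subsection{Sequencer Side}

    Both upper bounds are standard.  Suppose that $\alpha = 1$.  We
    symmetrize the channel as in \cite{CsN88}.  Choose $y(x, x') = y(x', x)
    \in B(x) \cap B(x')$ for all pairs.  For a pool $F'$, let $W_{F'} \in
    \cW_B$ be the sequencer that, on input $x$, draws $x' \sim F'$ and
    outputs $y(x, x')$.  Then $W_{F'} F = W_F F'$.  Let $F$ and $F'$ be
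    independent encodings of two different messages.  The error probabilities
    in the two experiments add up to at least $1$.  So some message has error
    probability at least $1/2$ under some fixed sequencer, and $\Cr(\cW_B) =
    0$.

    In general, linear programming duality and the greedy covering bound
    \cite{Lov75} give a set of at most $\alpha^* (1 + \ln K)$ reads that
    meets every $B(x)$.  Let the sequencer output only these reads.  The
    histogram of the $N$ reads is a sufficient statistic for the message, and
    it takes at most $(N + 1)^{\alpha^* (1 + \ln K)}$ values.  This number
    bounds the sum of the success probabilities of all messages, each of
    which is at least $2/3$.  Since $\log N = O(\ell)$, we get $\Cr(\cW_B) =
    O(\alpha^* \ell^2)$.  Theorem~\ref{thm:random} is proved.

\section{Frequency Coding with Miscalibration}              \label{sec:calib}

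    This section proves Theorem~\ref{thm:calib}.  Write $\Lambda \coloneqq
    \Lambda(W)$, and note that the assumption on $W$ forces $|\cY| \le K^c$.
    For a pool $F$, put $u \coloneqq WF$ and
    \[
        P(x|y) \coloneqq \frac{F(x) W(y|x)}{u(y)}, \qquad
        s(x) \coloneqq \max_y P(x|y).
    \]
    Then $\sum_x s(x) \le \Lambda$.  Also $F(x) \le s(x) \le 1$, because
    $F(x)$ is an average of the $P(x|y)$.  Strings with $F(x) = 0$ are
    ignored below.

\subsection{Sender Side}

    Let $F$ be the maximizer in the statement of the theorem, so that $\sum_x
    s(x) = \Lambda$.  Let $y_x$ be a read that attains $s(x)$.  Give $x$ the
    weight $m(x) \coloneqq F(x) / s(x)$, so that
    \begin{equation}
        m(x) W(y_x | x) = u(y_x).                              \label{signal}
    \end{equation}

    Form a random set $S$ by including each $x$ independently with
    probability $s(x) / 24$.  Call $x \in S$ \emph{good} if
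    \begin{equation}
        \sum_{x' \in S \setminus \{x\}} m(x') W(y_x | x')
        \le \frac{u(y_x)}{6}.                                    \label{leak}
    \end{equation}
    The left-hand side has mean at most $u(y_x) / 24$.  By Markov's
    inequality, the number $g$ of good strings satisfies $\EE g \ge \Lambda /
    32$.  The total weight $m(S)$ has mean $1/24$.  Hence some outcome has
    \[
        g - \frac\Lambda4 m(S)
        \ge \frac\Lambda{32} - \frac\Lambda{96} = \frac\Lambda{48}.
    \]
    Fix this outcome.  Its good strings have average weight at most
    $4/\Lambda$.  Put $n \coloneqq \lfloor \Lambda / 96 \rfloor$, which we
    may assume to be positive, and keep the $2n$ lightest good strings.
    Their total weight is at most $1/12$.

    Arrange these strings in $n$ pairs.  Each of the $n$ message bits chooses
    one string from its pair.  The pool gives each chosen $x$ the frequency
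    $m(x) / Z$, where $Z \le 1/12$ is the total chosen weight.

\subsection{Receiver Side}

    The \emph{score} of $x$ is the empirical frequency of $y_x$ divided by
    $u(y_x)$.  In each pair, the receiver picks the string with the higher
    score.

    The true sequencer lies between $W/2$ and $3W/2$.  By \eqref{signal}, a
    chosen string has expected score at least $1 / (2Z)$.  By \eqref{leak},
    an unchosen one has expected score at most $1 / (4Z)$.  By the Chernoff
    bound, the score of $x$ falls on the wrong side of $3 / (8Z)$ with
    probability $\exp(-\Omega(N u(y_x) / Z))$.  The error probability is thus
    at most $K \exp(-\Omega(\ell^2)) = o(1)$, which proves the lower bound.

\subsection{Sequencer Side}

    Now let $F$ be any pool.  We show that a small change of the sequencer
    makes $F$ look like a sparse vector.  Put
    \[
        \eta \coloneqq \varepsilon / 8, \qquad
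        T \coloneqq 3 \ln(8 |\cY|) / \eta^2.
    \]
    The next lemma is the sensitivity sampling of \cite{LaS10}, applied with
    signs.

    \begin{lemma}                                          \label{lem:sparse}
        For every $a\colon \cX \to [-1, 1]$, there is a vector $\nu \in [-1,
        1]^\cX$ with at most $2 T \Lambda$ nonzero entries such that $|W(aF)
        - W\nu| \le \eta u$ entry-wise.  Here $aF$ is the entry-wise product.
    \end{lemma}

    \begin{IEEEproof}
        Put $\pi(x) \coloneqq \min(1, T s(x))$, which is at least $F(x)$.
        Independently for each $x$, let $\nu(x)$ be $a(x) F(x) / \pi(x)$ with
        probability $\pi(x)$, and zero otherwise.

        Fix $y$.  The ratio $(W\nu - W(aF))(y) / u(y)$ is a sum of
        independent centered terms, one for each $x$.  The term vanishes if
        $\pi(x) = 1$.  Otherwise it is bounded by $P(x|y) / \pi(x) \le 1/T$
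        and has variance at most $P(x|y) / T$.  By \eqref{bern} with $b = v =
        1/T$, the ratio exceeds $\eta$ in absolute value with probability at
        most $2 \exp(-\eta^2 T / 3) = 1 / (4|\cY|)$.

        So the approximation holds for all $y$ with probability at least
        $3/4$.  The support of $\nu$ has expected size at most $T\Lambda$, so
        it is small enough with probability at least $1/2$.
    \end{IEEEproof}

    One application is not enough.  The error $\eta u$ is small, but a
    sequencer cannot always absorb it, because each $W(\cdot|x)$ must still
    sum to one.  We absorb the part that respects these sums and apply the
    lemma again to the rest.

    Start with $a_0 \coloneqq 1$.  Given $a_j$ with $|a_j| \le \eta^j$, apply
    Lemma~\ref{lem:sparse} to $a_j / \eta^j$ and scale back.  This yields
    \[
        W(a_j F) = W \nu_j + g_j u, \qquad
        |\nu_j| \le \eta^j, \quad |g_j| \le \eta^{j+1},
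    \]
    where $g_j$ is a function on $\cY$.  Define
    \begin{align*}
        a_{j+1}(x) & \coloneqq \textstyle\sum_y W(y|x) g_j(y), \\
        h_j(x, y) & \coloneqq g_j(y) - a_{j+1}(x).
    \end{align*}
    Then $|a_{j+1}| \le \eta^{j+1}$ and $\sum_y W(y|x) h_j(x, y) = 0$, and
    \[
        g_j(y) u(y) = \sum_x F(x) W(y|x) h_j(x, y) + W(a_{j+1} F)(y).
    \]

    Put $\zeta \coloneqq \varepsilon K^{-c} / 8$, and stop after $J =
    O(\ell)$ rounds, when $\eta^J \le \zeta$.  Let $\nu \coloneqq \sum_{j<J}
    \nu_j$ and $h \coloneqq \sum_{j<J} h_j$, so that $|h| \le 2\eta / (1 -
    \eta) \le \varepsilon / 2$.  Then
    \[ W_F(y|x) \coloneqq W(y|x) (1 - h(x, y)) \]
    is a sequencer in $\cW_{W,\varepsilon/2}$.  Adding up the rounds gives
    \[ W_F F = W\nu + W(a_J F). \]
    Round each entry of $\nu$ toward zero to a multiple of $\zeta / K$, and
    call the result $\bar\nu$.  Every entry of $W_F F - W \bar\nu$ is then at
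    most $2\zeta$ in absolute value.

    The vector $\bar\nu$ has at most $2 J T \Lambda$ nonzero entries, all in
    $[-2, 2]$.  The position and value of each take $O(\ell)$ bits, as
    $\varepsilon \ge 1/K$.  So $\bar\nu$ is described by $O(\ell^3 \Lambda /
    \varepsilon^2)$ bits.

    Suppose that two pools $F$ and $F'$ lead to the same $\bar\nu$.  The
    vector $r \coloneqq W_{F'} F' - W_F F$ sums to zero, and $|r(y)| \le
    4\zeta \le \varepsilon W(y|x) / 2$ for all $x$ and $y$.  Therefore
    $W_F(y|x) + r(y)$ is a sequencer in $\cW_{W,\varepsilon}$, and it maps
    $F$ exactly to $W_{F'} F'$.  No number of reads distinguishes the two
    pools.  Thus the messages of a reliable code lead to distinct vectors
    $\bar\nu$, which proves the upper bound.

\subsection{The Symmetric Channel}

    It remains to compute $\Lambda$ for $W = V^{\otimes\ell}$.  The
    inequality $\sum_x F(x) / u(x) \le K$ below is a special case of the
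    maximum diversity theorem of Leinster and Meckes \cite{LeM16}.  We
    include a direct proof.

    \begin{proposition}                                    \label{pro:Lambda}
        For $0 < p < 3/4$, we have $\Lambda(V^{\otimes\ell}) =
        (4(1-p))^\ell$, and the uniform pool is a maximizer.
    \end{proposition}

    \begin{IEEEproof}
        We have $W(y|x) = (1-p)^\ell \beta^{d(x,y)}$, where $d$ is the
        Hamming distance and $\beta \coloneqq p / (3 - 3p) < 1$.  By the
        triangle inequality, $u(y) \ge \beta^{d(x,y)} u(x)$ for every pool
        $F$.  Hence $P(x|y)$ is largest at $y = x$, and
        \[
            s(x) = (1-p)^\ell z(x), \qquad z(x) \coloneqq F(x) / u(x).
        \]
        The matrix $W$ is symmetric.  Its eigenvalues are powers of $1 - 4p/3
        > 0$, and constant vectors have eigenvalue $1$.  This gives the first
        inequality in
        \begin{align*}
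            \frac1K \Bigl( \sum_x z(x) \Bigr)^2
            & \le \sum_{x,y} \frac{F(x) F(y) W(y|x)}{u(x) u(y)} \\
            & \le \sum_{x,y} \frac{F(x) F(y) W(y|x)}{u(x)^2} = \sum_x z(x).
        \end{align*}
        The second uses $2 / (u(x) u(y)) \le u(x)^{-2} + u(y)^{-2}$ and
        symmetry.  So $\sum_x z(x) \le K$, with equality for the uniform
        pool.
    \end{IEEEproof}

    All entries of $V^{\otimes\ell}$ are at least $(p/3)^\ell$, so $c$
    depends only on $p$.  For the uniform pool, $N \min_y u(y) = R$, which
    eventually exceeds $\ell^2$ in the short-strand regime.  This completes
    the proof of Theorem~\ref{thm:calib}.  Note that $y_x = x$ here.  So the
    optimal exponent is reached by a receiver that corrects no read at all
    and only counts exact matches.

    \begin{remark}
        Amplification bias is named in \cite{SWG26} as a source of errors
        left untreated.  Theorem~\ref{thm:calib} covers bias that acts
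        \emph{after} the noise, as when $W$ describes synthesis errors.  In
        that model, the reads follow $b \cdot WF$ after normalization, for an
        unknown $b\colon \cY \to [1 - \varepsilon, 1 + \varepsilon]$.  The
        scheme still works, because normalization only multiplies $Z$ by a
        factor in $[1/2, 3/2]$.  The converse still holds, because every $W'
        \in \cW_{W,\varepsilon}$ acts on $F$ as the admissible bias $b = (W'
        F) / (WF)$.  The converse does not apply to bias that acts only
        before an exactly known channel.
    \end{remark}

\section{Conclusion}

    We have determined, up to factors polynomial in the strand length, how
    much a frequency vector can store under three kinds of incomplete
    knowledge of the sequencer.  Under the assumptions of Theorems
    \ref{thm:bounded}--\ref{thm:calib}, the answers are $\alpha$ for bounded
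    errors, $\alpha^*$ for bounded errors and a randomized sender, and
    $\Lambda(W)$ for a fixed calibration error and a deterministic sender.
    For substitutions at a constant rate, all three are exponentially smaller
    than $4^\ell$.  We have not optimized the powers of $\ell$, and we do not
    know whether private coins also help against miscalibration.

\end{document}
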